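# Sharp Regret Rates for One-Pass Thompson Sampling in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

OnlineTS is a one-pass Thompson sampling algorithm for generalized linear bandits. Its regret is known to be $\widetilde O(\sqrt T)$ when the smallest eigenvalue of the Fisher information grows linearly. We improve this guarantee in two directions without changing the algorithm.

First, eigenvalue growth of order $\log^6t$ suffices at almost every parameter. Averaged over any Gaussian perturbation of the parameter, the regret with $K$ arms in dimension $d$ is then $O(\sqrt{dT\log K\log T/\bar\kappa})$, where $1/\bar\kappa$ is the mean curvature at the optimal arms.

Second, under linear growth and for any fixed sequence of action sets, the regret is $o(\phi(T))$ at almost every parameter for every nondecreasing $\phi$ with $\sum_t1/(t\phi(t))<\infty$. Regret of order $T^\gamma$, $\gamma<1/2$, occurs only on a set of Hausdorff dimension at most $d-2\gamma$. No margin or gap condition is used, and no policy improves the series test or the dimension.

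We also remove all factors of $\log T$ and $\log K$ from the worst-case bound.

## 1 Introduction

In a generalized linear bandit (GLB), a learner repeatedly picks a vector from an action set and observes a reward whose mean is a known function of a linear score. Refitting a likelihood after every round is expensive, which has led to algorithms that process each observation once.

Anonymous (2027) proposed such an algorithm, OnlineTS. After a batch warm start, it updates a Gaussian approximation of the posterior recursively and samples from it without inflating the variance. Their main theorem assumes that the Fisher information after $t$ rounds is at least $C_1tI$. It bounds the regret by a quantity with leading term
$$\Big((\kappa^{*-1/2}+C_1^{-1/2})\sqrt d+\sqrt{\log K}\Big)\sqrt{T\log T}\,\log(T/\delta),\tag{1.1}$$
where $1/\kappa^*$ is the average curvature at the optimal arms. For $C_1\asymp1/d$, this is $\widetilde O(d\sqrt T)$. They leave open the case of infinitely many arms, and ask for a leading term that involves curvature only through $\kappa^*$.

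We prove four results for the same algorithm.

- **Every parameter.** Under the same hypotheses, the bound holds for arbitrary compact action sets, with no factor of $\log T$ or $\log K$ (Theorem 4.2).
- **Weaker excitation.** The recursion concentrates under polylogarithmic eigenvalue growth (Theorem 4.1). On average over the parameter, $C_1$ then leaves the leading term, and $d$ improves to $\sqrt{d\log K}$ (Theorem 4.3(a)).
- **Exponentially smaller regret.** Under linear growth and for action sets fixed in advance, the average regret is $O(\log T)$ with an explicit leading constant (Theorem 4.3(b)). At almost every parameter, the regret is $o(\log T(\log\log T)^{1+\epsilon})$ for every $\epsilon>0$ (Theorem 4.4).
- **Optimality.** The almost-everywhere rate and the dimension of the exceptional sets are optimal among all policies. The constant in front of $\log T$ is optimal up to a factor approaching four (Section 4.3).

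Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and the appendices prove them.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. Closed balls are denoted by $B(\theta,\epsilon)$, the standard basis by $\mathbf e_1,\dots,\mathbf e_d$, and Hausdorff dimension by $\dim_H$. The vector $Z$ has law $\mathcal N(0,I_d)$, and $\Phi$ is the standard normal distribution function. Constants $c,C$ may change from line to line.

### 1.2 Related works

Table 1: Guarantees for one-pass GLB algorithms. Scale factors and the confidence level are suppressed, and $w$ bounds the Gaussian width of the action sets.

| Result | Eigenvalue growth | Action sets | Parameters | Regret |
|---|---|---|---|---|
| Zhang et al. (2025) | none | adaptive | all | $\widetilde O(d\sqrt{T/\kappa^*})$ |
| Anonymous (2027) | $C_1t$ | adaptive, finite | all | $\widetilde O(\sqrt{dT/C_1})$ |
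| Theorem 4.2 | $C_1t$ | adaptive | all | $O(\sqrt{\Gamma T/C_1})$, see (4.2) |
| Theorem 4.3(a) | $\log^6t$ | adaptive | average | $O(\sqrt{dT\log K\log T/\bar\kappa})$ |
| Theorem 4.3(b) | $C_1t$ | oblivious | average | $O((w/C_1)\log T)$ |
| Theorem 4.4 | $C_1t$ | oblivious | almost all | $o(\log T(\log\log T)^{1+\epsilon})$ |

**One-pass GLB algorithms.** Zhang et al. (2025) give an optimistic one-pass method that needs a bound on the parameter norm but no eigenvalue condition. Our results do not subsume theirs. Lee et al. (2026) introduced the estimator used by OnlineTS and proved a Bernstein–von Mises theorem for it under linear eigenvalue growth and non-adaptive sampling. Lemma C.1 is a density-ratio counterpart for adaptive sampling and polylogarithmic growth. For batch least squares, logarithmic excitation conditions go back to Lai & Wei (1982).

**Thompson sampling.** Without variance inflation, Thompson sampling can perform badly (Hamidi & Bayati, 2020a). Perneczky et al. (2026) prove variance-sensitive bounds for GLBs, and remark that existing one-pass confidence ellipsoids appear too weak for their proof. For exact posterior sampling, Russo & Van Roy (2014) bound the Bayesian regret, and Hamidi & Bayati (2020b) obtain $\widetilde O(\sqrt{dT})$ in the linear-Gaussian model with changing finite action sets. Theorem 4.3(a) carries that argument over to a one-pass approximate posterior that does not know the prior. For a frequentist $\widetilde O(\sqrt{dT})$ bound in logistic bandits, see Bae & Lee (2026).

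**Fast rates.** Logarithmic or polylogarithmic regret is known for i.i.d. contexts under margin or anti-concentration conditions (Goldenshluger & Zeevi, 2013; Bastani et al., 2021; Kim & Oh, 2024). Raghavan et al. (2023) obtain Bayesian regret $\widetilde O(T^{1/3})$ for independently perturbed contexts. For a fixed finite action set, Lai (1987) and Atsidakou et al. (2023) use the idea that a smooth prior makes small gaps unlikely. We use the same idea for arbitrary sequences of compact sets. We know of no earlier published series test or dimension formula in this setting. Their form is modeled on the theorems of Khintchine and Jarník in Diophantine approximation.

**Convex geometry.** Carlier et al. (2024, Theorem 2.1 and Corollary 2.2) bound the size of the set where the subdifferential of a convex function oscillates. Lemma D.1 is a dimension-free Gaussian variant for support functions. Controlling the Hessian trace of a support function by Gaussian smoothing is a technique of Abernethy et al. (2014).

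## 2 Preliminaries

### 2.1 Generalized linear bandits

In round $t$, the learner sees a nonempty compact set $\mathcal X_t\subset\mathbb R^d$ with at most $K\le\infty$ elements and picks $x_t\in\mathcal X_t$. Given the past and this choice, the reward $r_t$ has density $e^{-\ell_t(\theta^*)}$ with respect to a fixed measure, where
$$\ell_t(\theta)=m(x_t^\top\theta)-r_tx_t^\top\theta .$$
The mean function $\mu=m'$ satisfies $\mu'>0$ on $\mathbb R$. We take the dispersion to be one. Dividing $r_t$ and $m$ by the dispersion achieves this, leaves the algorithm unchanged, and rescales the regret.

Let $h_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta$, and define
$$\mathrm{reg}_t=\mu(h_t(\theta^*))-\mu(x_t^\top\theta^*),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\mathrm{reg}_t,\qquad \frac1{\kappa^*}=\frac1T\sum_{t\le T}\mu'(h_t(\theta^*)).$$
The Gaussian width of $\mathcal X_t$ is $w_t=\mathbb Eh_t(Z)$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when $\theta^*=\theta$.

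### 2.2 Adaptive and oblivious action sets

Action sets are *adaptive* if they are generated from the observed history and independent randomness, by a rule that is the same for every $\theta^*$. This is our default. They are *oblivious* if they form a fixed sequence. Random sets generated independently of the play reduce to the oblivious case by conditioning. This covers all the context distributions considered by Anonymous (2027).

## 3 The algorithm

OnlineTS takes a prior precision $\lambda>0$ and a warm-start length $t_0$. It starts from $\theta_0=0$ and $\Omega_0=\lambda I$.

**Algorithm 1** (OnlineTS; Anonymous, 2027). For $t=1,2,\dots$:

1. Observe $\mathcal X_t$ and draw $\widetilde\theta_{t-1}\sim\mathcal N(\theta_{t-1},\Omega_{t-1}^{-1})$.
2. Play $x_t\in\arg\max_{x\in\mathcal X_t}x^\top\widetilde\theta_{t-1}$ and observe $r_t$.
3. If $t\le t_0$, let $\theta_t$ minimize $\sum_{s\le t}\ell_s(\theta)+\frac\lambda2\|\theta\|^2$, and set $\Omega_t=\lambda I+\sum_{s\le t}\nabla^2\ell_s(\theta_t)$.
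4. If $t>t_0$, set $\Omega_t=\Omega_{t-1}+\nabla^2\ell_t(\theta_{t-1})$ and $\theta_t=\theta_{t-1}-\Omega_t^{-1}\nabla\ell_t(\theta_{t-1})$.

## 4 Theoretical results

We assume the following throughout.

- (A0) $\theta^*\in\mathcal B:=B(0,R^*)$.
- (A1) $\mathcal X_t\subseteq B(0,L)$ for all $t$.
- (A2) $\mu$ is twice differentiable and $|\mu''|\le S\mu'$ for some $S>0$.

Let $L_\mu$ and $c_\mu$ be the maximum and minimum of $\mu'$ on $[-LR^*,LR^*]$. Note that $w_t\le L\sqrt{\min\{d,2\log K\}}$.

The Fisher information $F_t=\sum_{s\le t}\mu'(x_s^\top\theta^*)x_sx_s^\top$ is random, so we treat its growth as an event. For a deterministic sequence $(\Lambda_t)$, let
$$\mathcal A=\{F_t\succeq\Lambda_tI\ \text{ for all }t\ge t_0\}.$$
Fix $\delta\in(0,1)$. All upper bounds assume that $t_0\ge3$ and
$$\Lambda_t\ge M_0\log(e/\delta)\log^6t\qquad\text{for all }t\ge t_0,\tag{4.1}$$
where $M_0=M_0(d,\lambda,S,L,R^*,L_\mu)\ge1$ is sufficiently large. A learner with access to a fixed basis can enforce growth of this order with $O(\log^6T)$ forced rounds, which we may regard as singleton action sets. Put
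$$\Gamma_t=d\log\Big(3+\frac{L^2L_\mu t}{d\Lambda_t}\Big)+\log\frac e\delta .\tag{4.2}$$

**The linear case.** This is the case $\Lambda_t=C_1t$, in which $\Gamma_t=\Gamma$ does not depend on $t$. Anonymous (2027) take $t_0=\lceil M(d\log(d\vee3)+\log^2(1/\delta))\rceil$ with $M$ large, and their assumption (A3) implies $\mathcal A$.

Their choice also satisfies (4.1) for large $M$, because $\sqrt t\ge\sqrt{M/2}\log(e/\delta)$ and $\sqrt t\ge c\log^6t$ for $t\ge t_0$. The threshold on $M$ need not involve $d$ separately, since (A3) forces $d\le L^2L_\mu/C_1$. So the hypotheses of their main theorem place us in the linear case.

### 4.1 Concentration result

**Theorem 4.1.** *There is an event $\mathcal E=\mathcal E(\theta^*)\subseteq\mathcal A$ with $\mathbb P(\mathcal A\setminus\mathcal E)\le\delta$ on which, for all $t\ge t_0$,*
$$\|\theta_t-\theta^*\|_{\Omega_t}^2\le96\big(\Gamma_t+\log(t/\delta)\big).$$
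*Moreover, for all $t\ge t_0$ and $z\ge0$,*
$$\mathbb P\Big(\mathcal E,\ \|\widetilde\theta_t-\theta^*\|^2>\frac{128(\Gamma_t+z)}{\Lambda_t}\Big)\le e^{-z}.\tag{4.3}$$

The proof (Appendix A) writes the error exactly as a score term plus accumulated Taylor remainders. The elliptical potential lemma bounds the remainders by $O(\log^2t)$, which is why polylogarithmic excitation is enough.

### 4.2 Regret analysis

We start with a bound for every parameter.

**Theorem 4.2.** *In the linear case, fix $T>t_0$. Outside an event of probability at most $2\delta$, the event $\mathcal A$ implies*
$$\mathrm{Reg}(T)\le2LL_\mu R^*t_0+80LL_\mu\sqrt{\Gamma T/C_1}.$$

The first term is the warm-start cost, which also appears in the proof of (1.1). The second term has no factor of $\log T$ and does not depend on $K$.

Proposition 4.6 shows that this rate cannot be improved uniformly in $\theta^*$. To describe typical parameters, let $p_\sigma$ be the density of $\mathcal N(\vartheta,\sigma^2I)$ for any $\vartheta$ and any $\sigma>0$. The algorithm knows neither. Define
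$$\overline{\mathrm{Reg}}(T)=\int_{\mathcal B}\mathbb E_\theta\big[\mathrm{Reg}(T)\mathbf 1_{\mathcal E(\theta)}\big]p_\sigma(\theta)\,d\theta,\qquad \frac1{\bar\kappa}=\int_{\mathbb R^d}\mathbb E_\theta\Big[\frac1{\kappa^*}\Big]p_\sigma(\theta)\,d\theta .$$

**Theorem 4.3.** *Let $d_K=\min\{d,4\log(2K)\}$.*

*(a) For adaptive action sets and any $(\Lambda_t)$ satisfying (4.1),*
$$\overline{\mathrm{Reg}}(T)\le(1+o(1))\sqrt{d\,d_K\,T\log T/\bar\kappa}.$$
*For Lebesgue-almost every $\theta^*\in\mathcal B$, we have $\mathrm{Reg}(T)=o(\sqrt T\log^2T)$ almost surely on $\mathcal E$.*

*(b) For oblivious action sets in the linear case,*
$$\overline{\mathrm{Reg}}(T)\le\frac{L_\mu}{\sigma C_1}\sum_{t=1}^T\frac{w_t}t+C .$$

*The constant $C$ and the term $o(1)$, as $T\to\infty$, are uniform over the action sets. They may depend on the other problem quantities.*

Part (a) answers the curvature question of Anonymous (2027, Appendix G) on average over the parameter. The next theorem describes individual parameters in the setting of part (b).

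**Theorem 4.4.** *In the linear case, fix any oblivious sequence of action sets.*

*(a) Let $\phi\ge1$ be nondecreasing with $\sum_t1/(t\phi(t))<\infty$. For almost every $\theta^*\in\mathcal B$, we have $\mathrm{Reg}(T)=o(\phi(T))$ almost surely on $\mathcal E$.*

*(b) Let $0<\gamma\le1/2$. There is a set $N_\gamma$ with $\dim_HN_\gamma\le d-2\gamma$ such that, for every $\theta^*\in\mathcal B\setminus N_\gamma$, we have $\mathrm{Reg}(T)=o(T^\gamma)$ almost surely on $\mathcal E$.*

In particular, regret of order $\sqrt T$ is confined to a set of dimension at most $d-1$.

### 4.3 Lower bounds

The following bounds apply to all policies, including those that store the whole history and know all problem constants.

**Theorem 4.5.** *Let $d\ge2$ and take any reward model satisfying (A2). In each part there are action sets with at most two elements, for which every policy has $F_t\succeq c_\mu L^2t\,I/(4d)$ for all $t\ge2d$ and satisfies the stated conclusion.*

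*(a) Let $\phi\ge1$ be nondecreasing with $\sum_t1/(t\phi(t))=\infty$. The sets are oblivious, and for almost every $\theta^*\in\mathcal B$, $\limsup_T\mathrm{Reg}(T)/\phi(T)=\infty$ almost surely.*

*(b) Let $0<\gamma<1/2$. The sets are oblivious, and the parameters in $\mathcal B$ at which $\limsup_T\mathrm{Reg}(T)/T^\gamma=\infty$ almost surely form a set of Hausdorff dimension at least $d-2\gamma$.*

*(c) The sets are adaptive, and for almost every $\theta^*\in\mathcal B$, $\limsup_T\mathrm{Reg}(T)\log^2T/\sqrt T=\infty$ almost surely.*

Thus the series test is exact, and no policy can guarantee $O(\log T\log\log T)$ almost everywhere. Part (c) shows that Theorem 4.4 needs obliviousness, and that the exponent $1/2$ in Theorem 4.3(a) is optimal.

To examine constants, take unit-variance Gaussian rewards, $L=1$ and $1\le k\le d$. Even rounds offer $\{\pm\mathbf e_i\}$, cycling through $i$. Each odd round takes the next $k$ coordinates in cyclic order, and offers all vectors with entries $\pm k^{-1/2}$ there and zero elsewhere. Every policy then has $F_t\succeq C_1tI$ from a deterministic round on, for any $C_1<1/(2d)$. When $k=1$, any $C_1<1/d$ works.

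**Proposition 4.6.** *Consider any policy on this instance.*

*(a) Let $\vartheta=0$, and define $\overline{\mathrm{Reg}}$ using any events with $\mathbb P_\theta(\mathcal E(\theta))\ge1-\delta$. Put $P=\int_{\mathcal B}p_\sigma$ and $c_\delta=4\int_0^\infty z(\Phi(-z)-\delta)_+\,dz$. Then*
$$\overline{\mathrm{Reg}}(T)\ge(Pc_\delta-o(1))\frac d{2\sigma}\sum_{t=1}^T\frac{w_t}t .$$

*(b) If $k=d$ and $T$ is large, some $\theta^*\in\mathcal B$ has $\mathrm{Reg}(T)\ge cd\sqrt T$ with probability at least $c$, for a universal $c>0$.*

We have $Pc_\delta\to1$ as $\sigma,\delta\to0$. So the leading constant in Theorem 4.3(b) is optimal up to a factor approaching four, or two when $k=1$. With $C_1=1/(3d)$ and fixed $\delta$, we have $\Gamma\asymp d$, so part (b) matches Theorem 4.2 up to a constant.

## 5 Conclusion

OnlineTS needs only polylogarithmic excitation to attain $\widetilde O(\sqrt T)$ regret at almost every parameter. Under linear excitation and oblivious action sets, it attains the best almost-everywhere rate and the smallest exceptional dimension that any policy can guarantee.

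Two questions remain. As in the original analysis, the required warm-start length depends on unknown problem constants. Also, we obtain a leading term free of $C_1$ only on average over the parameter, and not uniformly.

## A Proof of Theorem 4.1

In this appendix, constants depend only on $(d,\lambda,S,L,R^*,L_\mu)$, and not on $M_0$. Write
$$v_s=\mu'(x_s^\top\theta^*),\quad \varepsilon_s=r_s-\mu(x_s^\top\theta^*),\quad G_t=\sum_{s\le t}\varepsilon_sx_s,\quad\Delta_t=\theta_t-\theta^*,\quad\iota_t=\log(t/\delta).$$
Integrating (A2) gives
$$\mu'(z')\le e^{S|z-z'|}\mu'(z).\tag{A.1}$$
Since $\Lambda_t\ge1$, there is a constant $A$ with $\beta_t^2:=A\iota_t\ge8(\Gamma_t+3\iota_t)$. Since $\iota_t\le\log(e/\delta)\log t$, a large $M_0$ ensures that, for $t\ge t_0$,
$$18SL\beta_t\le\sqrt{\Lambda_t},\qquad\Lambda_t\ge L^2L_\mu+(\lambda R^*)^2 .\tag{A.2}$$

The first lemma uses the method of mixtures (Abbasi-Yadkori et al., 2011), truncated as in Faury et al. (2020).

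**Lemma A.1.** *For $t\ge t_0$ and $0\le z\le3\iota_t$,*
$$\mathbb P\big(F_t\succeq\Lambda_tI,\ \|G_t\|_{F_t^{-1}}^2>8(\Gamma_t+z)\big)\le e^{-1-z}.$$

*Proof.* For $|b|\le1/S$, (A.1) bounds the conditional log moment generating function of $\varepsilon_s$ at $b$ by
$$v_s(e^{S|b|}-1-S|b|)/S^2\le v_sb^2.$$
Hence $\mathbb E\exp(a^\top G_t-a^\top F_ta)\le1$ whenever $\|a\|\le1/(SL)$. With $V=F_t+\Lambda_tI$, it follows that
$$W=(\Lambda_t/\pi)^{d/2}\int_{\|a\|\le1/(SL)}e^{a^\top G_t-a^\top Va}\,da$$
has mean at most one.

Put $y=\sqrt{\Gamma_t+z}$. On the event in the statement, $V\preceq2F_t$, so $\|G_t\|_{V^{-1}}\ge2y$. Let $a_0=yV^{-1}G_t/\|G_t\|_{V^{-1}}$. Then $a_0^\top G_t-a_0^\top Va_0\ge y^2$, and $\|a_0\|\le1/(2SL)$ by (A.2).

Restrict the integral to $a=a_0+b$ with $\|b\|\le1/(2SL)$. This domain is symmetric in $b$, so dropping the term linear in $b$ can only decrease the integral. By Markov's inequality and (A.2), the domain has $\mathcal N(0,(2V)^{-1})$-probability at least $1/2$. With $\chi=L^2L_\mu t/(d\Lambda_t)$, we obtain
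$$W\ge\tfrac12e^{y^2}\det(V/\Lambda_t)^{-1/2}\ge\tfrac12e^{y^2}(1+\chi)^{-d/2}\ge e^{y^2}(3+\chi)^{-d}\ge e^{1+z}.$$
Markov's inequality finishes the proof. □

Define
$$\mathcal E_t=\bigcap_{s=t_0}^t\big\{F_s\succeq\Lambda_sI,\ \|G_s\|^2_{F_s^{-1}}\le8(\Gamma_s+3\iota_s)\big\},\qquad\mathcal E=\bigcap_{t\ge t_0}\mathcal E_t .$$
Lemma A.1 gives $\mathbb P(\mathcal A\setminus\mathcal E)\le\sum_{t\ge3}(\delta/t)^3\le\delta$.

**Lemma A.2.** *On $\mathcal E_t$, we have $\Omega_t\Delta_t=G_t+R_t$ with $\|R_t\|\le C\iota_t\log t$. Moreover, for all $a\in\mathbb R^d$,*
$$\tfrac12F_t\preceq\Omega_t\preceq2F_t+\lambda I,\qquad|a^\top(\Omega_t-F_t)a|\le C\sqrt{\iota_t\log t/\Lambda_t}\;\|a\|_{F_t}^2,\tag{A.3}$$
$$\|\Delta_t\|_{\Omega_t}\le\sqrt2\big(\|G_t\|_{F_t^{-1}}+\sqrt{\Gamma_t}\big)\le3\beta_t .\tag{A.4}$$

*Proof.* Observation $s$ is linearized at $\bar\theta_s=\theta_{(s-1)\vee t_0}$. Put $u_s=x_s^\top(\bar\theta_s-\theta^*)$ and
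$$\zeta_s=\mu(x_s^\top\theta^*)-\mu(x_s^\top\bar\theta_s)+\mu'(x_s^\top\bar\theta_s)u_s .$$
For $t\ge t_0$,
$$\Omega_t=\lambda I+\sum_{s\le t}\mu'(x_s^\top\bar\theta_s)x_sx_s^\top,\qquad\Omega_t\Delta_t=G_t+R_t,\qquad R_t=-\lambda\theta^*+\sum_{s\le t}\zeta_sx_s .$$
At $t=t_0$, the second identity is the first-order condition of the batch objective. For later $t$, it follows from $\Omega_t\Delta_t=\Omega_{t-1}\Delta_{t-1}+(\varepsilon_t+\zeta_t)x_t$.

We show by induction that $\|\Delta_s\|_{F_s}\le8\beta_s$, and obtain the other claims along the way.

*Initial step.* Let $\|a\|_{F_{t_0}}=8\beta_{t_0}$. By (A.1) and (A.2), the Hessian of the batch objective is at least $F_{t_0}/2$ between $\theta^*$ and $\theta^*+a$. The objective therefore increases between these points by at least
$$16\beta_{t_0}^2-8\beta_{t_0}\big(\beta_{t_0}+\lambda R^*/\sqrt{\Lambda_{t_0}}\big)>0 .$$
By convexity, $\|\Delta_{t_0}\|_{F_{t_0}}\le8\beta_{t_0}$.

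*Inductive step.* Let $t\ge t_0$, and suppose the bound holds for $t_0\le s\le(t-1)\vee t_0$. Then $S|u_s|\le1/2$ for all $s\le t$, by (A.2). So (A.1) and Taylor's theorem give
$$\tfrac12v_s\le\mu'(x_s^\top\bar\theta_s)\le2v_s,\qquad|\mu'(x_s^\top\bar\theta_s)-v_s|\le2Sv_s|u_s|,\qquad|\zeta_s|\le Sv_su_s^2 .$$
This proves the first part of (A.3).

For $s>t_0$, the number $v_s\|x_s\|^2_{F_{s-1}^{-1}}$ is at most one, and hence at most $2\log(\det F_s/\det F_{s-1})$. Also $\det F_t/\det F_{t_0}\le t^d$ by (A.2). Therefore
$$Q_t:=\sum_{s\le t}v_su_s^2\le64\beta_t^2\Big(1+\sum_{s=t_0+1}^tv_s\|x_s\|^2_{F_{s-1}^{-1}}\Big)\le64\beta_t^2(1+2d\log t).$$
Thus $\|R_t\|\le\lambda R^*+SLQ_t\le C\iota_t\log t$.

If $\|a\|_{F_t}=1$, then $|a^\top x_s|\le L/\sqrt{\Lambda_t}$. Cauchy–Schwarz gives
$$|a^\top(\Omega_t-F_t)a|\le\frac\lambda{\Lambda_t}+2S\sum_{s\le t}v_s|u_s|(a^\top x_s)^2\le\frac\lambda{\Lambda_t}+2SL\sqrt{Q_t/\Lambda_t},$$
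which completes (A.3).

Finally, (4.1) gives $\|R_t\|^2_{F_t^{-1}}\le(C/M_0)\log(e/\delta)\le\Gamma_t$ for large $M_0$. Since $\|\Delta_t\|_{\Omega_t}=\|G_t+R_t\|_{\Omega_t^{-1}}$, this proves (A.4). It also gives $\|\Delta_t\|_{F_t}\le3\sqrt2\beta_t$, which closes the induction. □

*Proof of Theorem 4.1.* On $\mathcal E$, (A.4) gives $\|\Delta_t\|^2_{\Omega_t}\le36\Gamma_t+96\iota_t$.

Write $\widetilde\theta_t=\theta_t+\Omega_t^{-1/2}Z_t$. By (A.3) and (A.4), on $\mathcal E$,
$$\Lambda_t\|\widetilde\theta_t-\theta^*\|^2\le12\|G_t\|^2_{F_t^{-1}}+12\Gamma_t+6\|Z_t\|^2 .$$
The event $\mathcal E\cap\{\|G_t\|^2_{F_t^{-1}}>8(\Gamma_t+z)\}$ has probability at most $e^{-1-z}$. This is Lemma A.1 for $z\le3\iota_t$, and the event is empty otherwise. The chi-square bound $\mathbb P(\|Z\|^2>2d+3x)\le e^{-x}$ (Laurent & Massart, 2000) gives $\mathbb P(\|Z_t\|^2>3(\Gamma_t+z))\le e^{-1-z}$. A union bound proves (4.3). □

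## B Proof of Theorem 4.2

Every round costs at most $2LL_\mu R^*$. Let $x^*_{t+1}$ be optimal for $\theta^*$. Since $x_{t+1}$ is optimal for $\widetilde\theta_t$,
$$\mathrm{reg}_{t+1}\le L_\mu(x^*_{t+1}-x_{t+1})^\top\theta^*\le L_\mu\|x^*_{t+1}-x_{t+1}\|\,\|\widetilde\theta_t-\theta^*\| .\tag{B.1}$$

Let $Y_t=\mathbf 1_{\mathcal E}\big(C_1t\|\widetilde\theta_t-\theta^*\|^2/128-\Gamma\big)_+$. By (4.3), $\mathbb Ee^{Y_t/2}\le2$. Let $\bar Y$ be the average of $Y_{t_0},\dots,Y_{T-1}$ with weights proportional to $t^{-1/2}$. Jensen's inequality gives $\mathbb Ee^{\bar Y/2}\le2$. So $\bar Y\le2\log(2/\delta)\le2\Gamma$ with probability at least $1-\delta$.

On the intersection of this event with $\mathcal E$, concavity of the square root and $\sum_{t<T}t^{-1/2}\le2\sqrt T$ give
$$\sum_{t=t_0}^{T-1}\mathrm{reg}_{t+1}\le4LL_\mu\sqrt{128(\Gamma+\bar Y)T/C_1}\le80LL_\mu\sqrt{\Gamma T/C_1}.\qquad□$$

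## C Proof of Theorem 4.3

Constants may now also depend on $\mu,\delta,t_0,\sigma,\vartheta$, and on $C_1$ in the linear case. We may assume $\Lambda_t\le L^2L_\mu t$ for all $t\ge t_0$, since otherwise $\mathcal E$ is empty. Put
$$\eta_t=\log^{5/2}t/\sqrt{\Lambda_t},$$
which is $O(1/\sqrt{\log t})$ by (4.1). The symbol $\alpha_t$ denotes a factor $e^{C\eta_t}$, where $C$ may change from line to line.

### C.1 Comparison with the exact posterior

Fix $t\ge t_0$. Let $H$ consist of the observed history through round $t$ together with $\mathcal X_{t+1}$. Write $h=h_{t+1}$ and $\mathcal L=\sum_{s\le t}\ell_s$. Neither the policy nor the rule generating the action sets involves $\theta^*$. So under $\mathbb P_\theta$, the history $H$ has density $e^{-\mathcal L(\theta)}$ with respect to a measure $\mathsf Q$ that does not depend on $\theta$.

Call $H$ *regular* if $H\in\mathcal E_t(\theta')$ for some $\theta'\in\mathcal B$, and let $\mathcal R$ be the set of regular histories. Let $q$ and $q_2$ be the densities of $\mathcal N(\theta_t,\Omega_t^{-1})$ and $\mathcal N(\theta_t,2\Omega_t^{-1})$. Let
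$$U=\{\theta:\|\theta-\theta_t\|_{\Omega_t}\le3\beta_t\}.$$
By (A.4), every $\theta'\in\mathcal B$ with $H\in\mathcal E_t(\theta')$ lies in $U$. Since $\beta_t^2\ge8d+24\log t$,
$$q\le2^{d/2}e^{-9\beta_t^2/4}q_2\le t^{-2}q_2\qquad\text{outside }U.\tag{C.1}$$

**Lemma C.1.** *For regular $H$, we have $\operatorname{diam}U\le C\eta_t$ and $\Omega_t^{-1}\preceq(\alpha_t/\Lambda_t)I$. With $\omega(H)=\int_Up_\sigma e^{-\mathcal L}$,*
$$\alpha_t^{-1}\omega(H)q(\theta)\le p_\sigma(\theta)e^{-\mathcal L(\theta)}\le\alpha_t\,\omega(H)q(\theta)\qquad\text{for all }\theta\in U.\tag{C.2}$$

*Proof.* Choose $\theta'$ with $H\in\mathcal E_t(\theta')$, and evaluate $F_t,G_t,R_t$ at $\theta'$. By (A.3), $F_t\preceq(1+C\eta_t)\Omega_t$, which gives the bound on $\Omega_t^{-1}$.

For $\theta\in U$ and $a=\theta-\theta'$, we have $\|a\|_{F_t}\le9\beta_t$ and $\|a\|\le9\beta_t/\sqrt{\Lambda_t}$. This bounds the diameter. Taylor's theorem, with (A.1) and (A.2), and Lemma A.2 give
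$$\mathcal L(\theta)=\mathcal L(\theta')-a^\top G_t+\tfrac12\|a\|_{F_t}^2+O\big(\|a\|\,\|a\|^2_{F_t}\big),$$
$$\tfrac12\|\theta-\theta_t\|^2_{\Omega_t}=\tfrac12\|\theta'-\theta_t\|_{\Omega_t}^2-a^\top(G_t+R_t)+\tfrac12\|a\|^2_{\Omega_t}.$$
Since $\beta_t^2\le C\log t$, each of the following is $O(\eta_t)$: the cubic remainder, $a^\top R_t$, $a^\top(\Omega_t-F_t)a$, and $\log p_\sigma(\theta)-\log p_\sigma(\theta')$.

Hence $p_\sigma e^{-\mathcal L}/q$ is constant on $U$ up to a factor $\alpha_t$. Integrating over $U$, where $\int_Uq\ge1-t^{-2}$, identifies the constant as $\omega(H)$ up to another such factor. □

Note that $\int\omega\,d\mathsf Q\le1$. Let $\bar r_{t+1}$ be the contribution of round $t+1$ to $\overline{\mathrm{Reg}}$, and put $\bar v=\mu'(h(\theta_t))$. For regular $H$, (A.1) gives $\bar v\le\alpha_tL_\mu$.

The convex function $h$ is differentiable almost everywhere, and its gradient is then the unique optimal action. If $\theta,\widetilde\theta\in U$, both $h(\theta)$ and $\nabla h(\widetilde\theta)^\top\theta$ are within $C\eta_t$ of $h(\theta_t)$. The regret of playing $\nabla h(\widetilde\theta)$ under $\theta$ is then at most
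$$\alpha_t\bar v\big(h(\theta)-\nabla h(\widetilde\theta)^\top\theta\big).$$
By (C.1), samples outside $U$ contribute at most $Ct^{-2}$. Now apply (C.2). The bracket above is nonnegative, so we may extend the integrals over $\theta$ and $\widetilde\theta$ to all of $\mathbb R^d$. This gives
$$\bar r_{t+1}\le\alpha_t\int_{\mathcal R}\omega\,\bar v\,\Psi\,d\mathsf Q+Ct^{-2},\tag{C.3}$$
where, using $h(\theta)=\nabla h(\theta)^\top\theta$,
$$\Psi(H)=\iint\big(h(\theta)-\nabla h(\widetilde\theta)^\top\theta\big)q(\theta)q(\widetilde\theta)\,d\theta\,d\widetilde\theta=\int\nabla h(\theta)^\top(\theta-\theta_t)q(\theta)\,d\theta .$$

### C.2 Adaptive action sets

Let $\mathsf E$ denote expectation when $\theta^*$ is drawn from $p_\sigma$. Put $\xi=\widetilde\theta_t-\theta_t$ and
$$N_t=\sup_{x\in\mathcal X_{t+1}}\frac{|x^\top\xi|}{\|x\|_{\Omega_t^{-1}}},\qquad\text{with }0/0=0 .$$
We have $N_t\le\|\xi\|_{\Omega_t}$. Also, given $H$ and $\theta^*$, it is a maximum of at most $K$ absolute standard normals, each satisfying $\mathbb Ee^{N^2/4}=\sqrt2$. Hence $\mathsf E[N_t^2\mid H,\theta^*]\le d_K$.

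Let $\mathcal G_t=\{H\in\mathcal R,\ \theta^*\in U,\ \widetilde\theta_t\in U\}$ and
$$y_t=\mathbf 1_{\mathcal G_t}\,\mu'(x_{t+1}^\top\theta_t)\|x_{t+1}\|^2_{\Omega_t^{-1}}.$$
We have $\Psi=\mathsf E[x_{t+1}^\top\xi\mid H]$, and by (C.1) samples outside $U$ contribute at most $Ct^{-2}$ to it. On $\mathcal G_t$, (A.1) gives $\bar v^2\le\alpha_t\mu'(h(\theta^*))\mu'(x_{t+1}^\top\theta_t)$. By the definition of $\omega$, (C.3) therefore yields
$$\bar r_{t+1}\le\alpha_t\,\mathsf E\Big[\sqrt{\mu'(h_{t+1}(\theta^*))}\,N_t\sqrt{y_t}\Big]+Ct^{-2}.\tag{C.4}$$

Since $y_t\le C/\Lambda_t$,
$$y_t\le\alpha_t\log(1+y_t)=\alpha_t\mathbf 1_{\mathcal G_t}\log\frac{\det\Omega_{t+1}}{\det\Omega_t}.$$
The matrices $\Omega_t$ increase from $\Omega_{t_0}\succeq\lambda I$. At the last $t<T$ for which $\mathcal G_t$ occurs, (A.3) gives $\Omega_{t+1}\preceq CTI$. So the logarithms sum to at most $d\log T+C$.

The rounds $t\le T^{1/4}$ cost $O(T^{1/4})$, and $\alpha_t=1+o(1)$ uniformly over the others. Summing (C.4) with Cauchy–Schwarz gives
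$$\overline{\mathrm{Reg}}(T)\le(1+o(1))\sqrt{d_KT/\bar\kappa}\,\sqrt{d\log T+C}+CT^{1/4}.$$
By (A.1), $\mu'(h_t(\theta))$ lies between $\mu'(0)e^{-SL\|\theta\|}$ and $\mu'(0)e^{SL\|\theta\|}$. So $\bar\kappa$ is bounded above and below by positive constants, and the first claim of part (a) follows.

Consequently $\sum_j\overline{\mathrm{Reg}}(2^j)/(j^22^{j/2})<\infty$. By Tonelli's theorem, for almost every $\theta^*\in\mathcal B$ we have $\mathrm{Reg}(2^j)=o(j^22^{j/2})$ almost surely on $\mathcal E$. Monotonicity of the regret gives the second claim.

### C.3 Oblivious action sets

The distributional Hessian $\nabla^2h$ of a convex function is a positive semidefinite matrix-valued Radon measure (Evans & Gariepy, 1992, Section 6.3). Since $\nabla h$ is bounded, integration by parts against the density $p$ of any $\mathcal N(a,\Sigma)$ gives
$$\int\nabla h(\theta)^\top(\theta-a)p(\theta)\,d\theta=\int p\;d\operatorname{tr}(\Sigma\nabla^2h).\tag{C.5}$$
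Let $\mathfrak m=\operatorname{tr}\nabla^2h$ and $\mathfrak m_H=\operatorname{tr}(\Omega_t^{-1}\nabla^2h)$. Then $\Psi=\int q\,d\mathfrak m_H$. For regular $H$, we have $0\le\mathfrak m_H\le(\alpha_t/\Lambda_t)\mathfrak m$, and (C.5) gives $\int q_2\,d\mathfrak m_H\le C$.

Using (C.2) inside $U$ and (C.1) outside,
$$\omega(H)\Psi(H)\le\frac{\alpha_t}{\Lambda_t}\int p_\sigma(\theta)e^{-\mathcal L(\theta)}\,\mathfrak m(d\theta)+Ct^{-2}\omega(H).$$
Because the action sets are oblivious, $\mathfrak m$ does not depend on $H$. We can therefore integrate over $H$ first, using $\int e^{-\mathcal L(\theta)}d\mathsf Q=1$ for every $\theta$. By (C.5),
$$\int p_\sigma\,d\mathfrak m=\sigma^{-1}\mathbb E\big[\nabla h(\vartheta+\sigma Z)^\top Z\big]\le w_{t+1}/\sigma .$$
So (C.3) gives
$$\bar r_{t+1}\le\frac{\alpha_tL_\mu w_{t+1}}{\sigma\Lambda_t}+Ct^{-2}.$$
In the linear case, $\sum_t(\alpha_t-1)/t<\infty$ and $w_t\le L\sqrt d$. Summing over $t$ proves part (b). □

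## D Proof of Theorem 4.4

Let $\mathcal X$ be compact, with support function $h$ and Gaussian width $w$. Let $D(\theta,\epsilon)$ be the diameter of the set of actions that are optimal for some parameter in $B(\theta,\epsilon)$. This function is upper semicontinuous, and nondecreasing in $\epsilon$.

**Lemma D.1.** $\int D(\theta,\epsilon)p_\sigma(\theta)\,d\theta\le13\,\epsilon w/\sigma$.

*Proof.* Let $x^*$ be optimal at $\theta$, and let $x$ be optimal somewhere in $B(\theta,\epsilon)$. Then $(x^*-x)^\top\theta\le\epsilon\|x-x^*\|$. Bounding $h$ below by the maximum over these two actions gives
$$J(\theta):=\mathbb Eh(\theta+\epsilon Z)-h(\theta)\ge\mathbb E\big((x-x^*)^\top(\theta+\epsilon Z)\big)_+\ge\epsilon\|x-x^*\|\,\mathbb E(N-1)_+,$$
where $N$ is standard normal. Since $\mathbb E(N-1)_+>1/13$, we get $D(\theta,\epsilon)\le26J(\theta)/\epsilon$. Subadditivity of $h$ gives
$$\int Jp_\sigma=\mathbb Eh\big(\vartheta+\sqrt{\sigma^2+\epsilon^2}\,Z\big)-\mathbb Eh(\vartheta+\sigma Z)\le\big(\sqrt{\sigma^2+\epsilon^2}-\sigma\big)w\le\frac{\epsilon^2w}{2\sigma}.\qquad□$$

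*Proof of Theorem 4.4.* Let $D_t$ correspond to $\mathcal X_t$. With $Y$ a standard exponential variable, put
$$\rho_t=\sqrt{128(\Gamma+Y)/(C_1t)},\qquad f_t(\theta)=\mathbb E\big[\rho_tD_{t+1}(\theta,\rho_t)\big].$$
By (4.3), $\mathbf 1_{\mathcal E}\|\widetilde\theta_t-\theta^*\|$ is stochastically dominated by $\rho_t$, whose law does not depend on $\theta^*$. So (B.1) gives
$$\mathbb E_\theta[\mathrm{reg}_{t+1}\mathbf 1_{\mathcal E}]\le L_\mu f_t(\theta)\qquad\text{for every }\theta\in\mathcal B.$$
For any nondecreasing $\phi\to\infty$, Tonelli's theorem and Kronecker's lemma now show that
$$\sum_tf_t(\theta^*)/\phi(t)<\infty\quad\Longrightarrow\quad\mathrm{Reg}(T)=o(\phi(T))\text{ almost surely on }\mathcal E.\tag{D.1}$$
Lemma D.1 gives $\int f_tp_\sigma\le13w_{t+1}\mathbb E\rho_t^2/\sigma\le C/t$. This proves (a).

For (b), let $N_\gamma$ be the Borel set of $\theta\in\mathcal B$ with $\sum_tt^{-\gamma}f_t(\theta)=\infty$. Suppose that $\dim_HN_\gamma>s>d-2\gamma$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a nonzero finite measure $\nu$ on $N_\gamma$ with $\nu(B(\theta,\epsilon))\le\epsilon^s$ for all balls.

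We have $D_t(\theta,\epsilon)\le D_t(\theta',2\epsilon)$ for $\theta'\in B(\theta,\epsilon)$. For $\epsilon\le1$, averaging over $\theta'$ and applying Lemma D.1 with $\vartheta=0$ and $\sigma=1$ gives
$$\int D_t(\theta,\epsilon)\,\nu(d\theta)\le C\epsilon^{s-d}\int_{B(0,R^*+1)}D_t(\theta',2\epsilon)\,d\theta'\le C\epsilon^{1+s-d}.$$
The final bound also holds for $\epsilon>1$, because $D_t\le2L$ and $s>d-1$. Hence
$$\int f_t\,d\nu\le C\,\mathbb E\rho_t^{2+s-d}\le Ct^{-1+(d-s)/2}.$$
Since $(d-s)/2<\gamma$, the series $\sum_tt^{-\gamma}f_t$ converges $\nu$-almost everywhere, a contradiction. So $\dim_HN_\gamma\le d-2\gamma$, and (D.1) applies outside $N_\gamma$. □

## E Proofs of the lower bounds

### E.1 A sequence of sign tests

For Theorem 4.5, each even round offers the single vector $L\mathbf e_i$, cycling through $i$. Thus $F_t\succeq c_\mu L^2\lfloor t/(2d)\rfloor I$, which gives the eigenvalue claim.

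Write $\theta^*=(\varrho\cos2\pi u,\varrho\sin2\pi u,\theta_3,\dots,\theta_d)$ with $u\in[0,1]$. Fix $\varrho>0$ and $\theta_3,\dots,\theta_d$, and write $\mathbb P_u$ for the law of the observations. Each round contributes at most $C(u-u')^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, on the first $T$ rounds,
$$\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\le C\sqrt T\,|u-u'| .\tag{E.1}$$

An odd round *queries* $z\in[0,1]$ by offering $\pm L(-\sin2\pi z,\cos2\pi z,0,\dots,0)$. The two scores are $\pm L\varrho\sin2\pi(u-z)$. If $|u-z|\le1/4$, playing the sign opposite to that of $u-z$ costs at least $8c_\mu L\varrho|u-z|$. Odd rounds not assigned below query $0$.

For an interval $J$, let $z_J$ be its midpoint and $|J|$ its length.

**Lemma E.1.** *Let $\nu$ be a probability measure on $[0,1]$ and let $0<a<1/2$. For each $j$, let $\mathcal P_j$ be a finite family of disjoint open intervals of total $\nu$-mass one. Assume the following.*

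1. *Each member of $\mathcal P_{j+1}$ lies in some $J\in\mathcal P_j$ and avoids the points $z_J$ and $z_J\pm a|J|$.*
2. *On each $J\in\mathcal P_j$, $\nu$ is symmetric about $z_J$ and puts at least half its mass on $\{|u-z_J|\ge a|J|\}$.*
3. *There are times $T_J$ with $\min_{J\in\mathcal P_j}T_J\to\infty$ and $\max_{J\in\mathcal P_j}T_J|J|^2\to0$.*

*Let $\psi_J\in\{\pm1\}$ be any function of the first $T_J$ rounds. Then for $\nu$-almost every $u$, $\mathbb P_u$-almost surely, the following event $E_j$ occurs for infinitely many $j$: the interval $J\in\mathcal P_j$ containing $u$ satisfies $|u-z_J|\ge a|J|$ and $\psi_J\ne\operatorname{sign}(u-z_J)$.*

*Proof.* Let $\mathsf P$ be the joint law with $u\sim\nu$. Fix $m\le n$ and put $G=\bigcap_{i=m}^nE_i^c$. Take $j>n$ large and $J\in\mathcal P_j$. By conditions 1 and 3, the section of $G$ at $u$ is the same event $G_J$ for all $u\in J$, and it is determined by the first $T_J$ rounds.

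By (E.1), the laws of these rounds for $u\in J$ are within total variation $\tau_j$ of each other, where $\tau_j\to0$. For mirror points $u>z_J>u'$ in $J$,
$$\mathbb P_u(G_J,\psi_J=-1)+\mathbb P_{u'}(G_J,\psi_J=1)\ge\mathbb P_u(G_J)-\tau_j\ge\mathsf P(G\mid u\in J)-2\tau_j .$$
Integrate over $u\in J$ with $u\ge z_J+a|J|$, a set of mass at least $\nu(J)/4$, and sum over $J$. This gives $\mathsf P(G\cap E_j)\ge\mathsf P(G)/4-\tau_j$.

Letting $j\to\infty$ shows that $p:=\mathsf P(\bigcap_{i\ge m}E_i^c)\le\frac34\mathsf P(G)$. Letting $n\to\infty$ gives $p\le\frac34p$. So $p=0$ for every $m$. □

We take $\psi_J$ to be the sign played most often in the rounds up to $T_J$ that query $z_J$, with ties resolved as $+1$. If there are at least $n_J$ such rounds, then for large $j$ the event $E_j$ implies
$$\mathrm{Reg}(T_J)\ge4ac_\mu L\varrho\;n_J|J| .\tag{E.2}$$

### E.2 Proof of Theorem 4.5

**(a)** Let $\nu$ be Lebesgue measure and $a=1/4$. Stage $k\ge1$ consists of the odd rounds in $(4^k,4^{k+1}]$, of which there are at least $4^k$.

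We build $\mathcal P_1,\mathcal P_2,\dots$ in turn, each by laying intervals from left to right starting at $0$. While $\mathcal P_j$ is being built, stage $k$ sets
$$n=\lceil j2^{k+j}\phi(4^{k+1})\rceil$$
and lays $\lfloor4^k/n\rfloor$ intervals of length $2^{-k-j}$. It queries each of their midpoints $n$ times and sets $T_J=4^{k+1}$. As soon as the point $1$ is reached, the stage stops, and the next stage begins $\mathcal P_{j+1}$.

A full stage covers length at least $(2j4^j\phi(4^{k+1}))^{-1}-2^{-k}$. The hypothesis on $\phi$ gives $\sum_k1/\phi(4^k)=\infty$, so each family is completed.

The lengths are nonincreasing powers of two, so all intervals are dyadic and each family ends exactly at $1$. The lengths drop by a factor of at least four between families, which gives condition 1. Condition 2 is immediate, and $T_J|J|^2=4^{1-j}$ gives condition 3. Finally, $n_J|J|\ge j\phi(T_J)$. Lemma E.1, (E.2) and Fubini's theorem in polar coordinates prove the claim.

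**(b)** Put $s=1-2\gamma$, $l_0=1$ and $l_j=(j^22^j)^{-1/s}$. Starting from $(0,1)$, replace each interval of length $l_{j-1}$ by its two end intervals of length $l_j$ to obtain $\mathcal P_j$. Let $\nu$ give mass $2^{-j}$ to each member of $\mathcal P_j$. Since $l_j/l_{j-1}\le2^{-1/s}<1/2$, conditions 1 and 2 hold with $a=1/2-2^{-1/s}$.

Set $T_J=T_j=\lfloor l_j^{-2}/j\rfloor$. Then condition 3 holds and $T_j\ge4T_{j-1}$. Share the odd rounds of $(T_{j-1},T_j]$ as equally as possible among the $2^j$ midpoints. For large $j$,
$$n_J|J|\ge cT_j2^{-j}l_j\ge cj\,l_j^{s-1}\ge cj\,T_j^\gamma .$$
So for $\nu$-almost every $u$, the limit superior is almost surely infinite.

An interval of length $\epsilon\in[l_{j+1},l_j)$ meets at most two members of $\mathcal P_j$. Its mass is therefore at most $4(j+1)^2l_{j+1}^s\le C_{s'}\epsilon^{s'}$ for every $s'<s$.

Take the product of $\nu$ with Lebesgue measure in $(\varrho,\theta_3,\dots,\theta_d)$, on a region of $\mathcal B$ where $\varrho$ is bounded away from zero. This measure is carried by the set in the statement, and it gives mass $O(\epsilon^{d-1+s'})$ to balls of radius $\epsilon$. By the mass distribution principle, the set has dimension at least $d-1+s=d-2\gamma$.

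**(c)** Let $\nu$ be Lebesgue measure and $a=1/4$. Let $\mathcal P_j$ consist of all dyadic intervals of length $4^{-j}$, and set $T_J=T_j=\lfloor16^j/j\rfloor$. The three conditions hold.

At time $T_{j-1}$, the environment applies $\mu^{-1}$ to the mean rewards of the even rounds offering $L\mathbf e_1$ and $L\mathbf e_2$. It computes the corresponding angle $\hat u\in[0,1]$, taking $\hat u=0$ if this is undefined. For $u\in(0,1)$, the law of the iterated logarithm gives $|\hat u-u|=O(4^{-j}\sqrt{j\log j})$ almost surely.

The environment shares the odd rounds of $(T_{j-1},T_j]$ equally among the midpoints of the $O(j)$ intervals within distance $j4^{-j}$ of $\hat u$. For all large $j$, these include the interval $J$ containing $u$. Then $n_J|J|\ge c\sqrt{T_j}/j^{3/2}$. Since $\log T_j\asymp j$, Lemma E.1, (E.2) and Fubini's theorem prove the claim. □

### E.3 Proof of Proposition 4.6

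Round $t$ has $k_t\in\{1,k\}$ active coordinates, and $w_t=\sqrt{2k_t/\pi}$. A wrong sign in active coordinate $i$ costs $2|\theta_i|/\sqrt{k_t}$, where $\theta_i$ now denotes a coordinate of the true parameter $\theta$.

Under every policy, the numbers $|x_{s,i}|$ are deterministic, and $n:=\sum_{s<t}x_{s,i}^2=t/d+O(1)$. So the log-likelihood ratio of $\theta$ against its reflection in coordinate $i$ has law $\mathcal N(2n\theta_i^2,4n\theta_i^2)$ under $\theta$. By the Neyman–Pearson lemma, the probabilities of a wrong sign under these two parameters sum to at least $2\Phi(-\sqrt n|\theta_i|)$.

**(a)** Restricting to the events $\mathcal E(\theta)$ reduces this sum by at most $2\delta$. Reflection preserves $p_\sigma$ and $\mathcal B$. So coordinate $i$ contributes at least
$$\frac2{\sqrt{k_t}}\int_{\mathcal B}|\theta_i|\big(\Phi(-\sqrt n|\theta_i|)-\delta\big)_+p_\sigma(\theta)\,d\theta\ge\frac{Pc_\delta-o(1)}{\sqrt{2\pi k_t}\,\sigma n}.$$
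Here we substituted $z=\sqrt n\theta_i$ and used Fatou's lemma. The marginal density of $\theta_i$ under $p_\sigma\mathbf 1_{\mathcal B}$ is continuous at zero, where it is at least $P/(\sqrt{2\pi}\sigma)$.

The $k_t$ active coordinates together contribute at least $(Pc_\delta-o(1))\,dw_t/(2\sigma t)$. Summing over $t$ proves the claim.

**(b)** Draw $\theta$ uniformly from $\{\pm\sqrt{d/T}\}^d$. For large $T$, this set lies in $\mathcal B$ and $\sqrt n|\theta_i|\le2$. Each odd round then has expected regret at least $2\Phi(-2)d/\sqrt T$.

So some $\theta$ has $\mathbb E_\theta\mathrm{Reg}(T)\ge\Phi(-2)d\sqrt T$. Since $\mathrm{Reg}(T)\le2d\sqrt T$ always, the regret is at least $\Phi(-2)d\sqrt T/2$ with probability at least $\Phi(-2)/4$. □
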